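# Feedback and Dependence in the Independent Cascade Model: what higher-order message passing can and cannot correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic message passing (DMP) overestimates activation probabilities in the Independent Cascade model for two reasons. A node can activate itself around a cycle, and branches with a common ancestor are treated as independent. Higher-order DMP removes the first error by remembering more of the propagation history. We ask what share of the total error this can remove.

For undirected networks, we determine the leading error of every order in two regimes: weak diffusion, and arbitrary diffusion strength with small edge probabilities and positive seeding. A cycle of length $\ell$ produces two feedback terms and $\ell-1$ dependence terms. Consequently, even unlimited history removes at most half of the leading influence error of DMP. This holds on every undirected network in the first regime, and on every regular network with uniform parameters in the second. The unlimited-history estimate is also NP-hard to approximate.

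We then give a recursion that corrects dependence on all triangles, including overlapping ones. On every directed network and at every horizon, it lies between the exact marginal and second-order DMP. On undirected networks it has the same asymptotic cost as second-order DMP, and it removes the leading triangle error that persists at every order of the hierarchy.

## Abbreviations

| Abbr. | Meaning | Abbr. | Meaning |
|---|---|---|---|
| IC | Independent Cascade | DMP | Dynamic Message Passing |
| NM | Naive Method | SE-DMP | Sibling-Exclusion DMP |

## 1 Introduction

Activation probabilities in the Independent Cascade (IC) model are used in influence maximization [2] and epidemic modeling. Computing them exactly is #P-hard [3]. Among analytical approximations, DMP is attractive because it is fast and always gives an upper bound [4, 5].

Požar and Krész [1] distinguish two sources of approximation error: feedback loops and dependence between incoming branches. They suppress feedback through a monotone hierarchy of upper bounds, related to the nonbacktracking bounds of Abbe et al. [6]. Its second member, $\mathrm{DMP}_2$, is the most accurate method in their benchmark. They note that monotonicity does not imply convergence to the exact marginals.

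To our knowledge, the relative size of the two errors has not been determined. It decides how further computation should be spent, since a longer history is worthwhile only if feedback accounts for much of the remaining error.

This paper makes three contributions:

- We split the leading error of every order into explicit feedback and dependence terms (Theorem 1), and bound the share that history can remove (Corollary 2).
- We show that the limit of the hierarchy is NP-hard to approximate, although the exact marginal is easy to approximate by sampling (Theorem 3).
- We construct an upper bound that is never worse than $\mathrm{DMP}_2$ and also corrects triangle dependence (Theorem 4). The closest earlier one-sided method [8] requires edge-disjoint triangles. Neighborhood methods [9, 10] require exponential sums or sampling.

Section 2 fixes notation, Section 3 analyzes the hierarchy, and Section 4 presents the new method. Section 5 gives a numerical example, followed by discussion and conclusions. Proofs and a comparison with earlier work are in the appendices.

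## 2 Problem Formulation

### 2.1 The Model

Let $G=(V,E)$ be a finite simple directed graph with in-neighborhoods $N(v)$. Each edge $(u,v)$ is live with probability $p_{uv}$, and each node $v$ is a seed with probability $\pi_v=1-x_v$. All these choices are independent. We set $B_{vu}=p_{uv}$, with value zero for absent edges.

A network is *undirected* if $B$ is symmetric. The words *adjacent*, *triangle* and *cycle* refer to the underlying undirected graph. Cycles are simple and have length at least three.

Let $p_u(t)$ be the probability that a live path of length at most $t$ leads from a seed to $u$. Let $p_{u\to X}(t)$ be the same probability after deleting a node set $X\not\ni u$. Their final values are $p_u^\infty$ and $p_{u\to X}^\infty$.

### 2.2 Higher-Order DMP

For an ordered history $H$, let $[H,u]_h$ be obtained by appending $u$ and keeping at most the last $h$ entries. DMP of order $h$ [1] is the recursion

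$$
\hat p^{(h)}_{u\to H}(t)=1-x_u\prod_{v\in N(u)\setminus H}\Big[1-p_{vu}\,\hat p^{(h)}_{v\to[H,u]_h}(t-1)\Big],
\qquad \hat p^{(h)}_{u\to H}(0)=\pi_u. \tag{1}
$$

The empty history gives the estimate $\hat p_u^{(h)}(t)$, which increases to a limit $\hat p_u^{(h)}$. Order $0$ is NM and order $1$ is standard DMP. By $h=\infty$ we mean the complete history, not the steady-state method called $\mathrm{DMP}_\infty$ in [1].

The influence error of order $h$ is

$$
\Delta_h=\sum_{u\in V}\big(\hat p_u^{(h)}-p_u^\infty\big).
$$

We write $m_u=\hat p_u^{(0)}$ and $q_u=1-m_u$, so that

$$
q_u=x_u\prod_{v\in N(u)}(1-p_{vu}m_v). \tag{2}
$$

## 3 A Decomposition of the Approximation Error

Throughout this section the network is undirected.

### 3.1 Two Diffusion Regimes

**Weak diffusion (W).** The graph and the seed probabilities are fixed, and deterministic seeds are allowed. We take $p_e=\varepsilon\bar p_e$, with $\bar p_e>0$ fixed and $\varepsilon\to0$. Let $d(y)$ be the distance from $y$ to $\{v:\pi_v>0\}$, and put

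$$
k=\min\{|C|+d(y): C\text{ is a cycle with no node of seed probability }1,\ y\in C\}.
$$

We assume $k<\infty$ and call the minimizing pairs $(C,y)$ *dominant*. Set $\eta=\varepsilon^{k+1}$. Implied constants may depend on the instance.

**Small edge probabilities (S).** We assume $p_e\le\varepsilon\le1/2$ for all edges and $\pi_v\ge s>0$ for all nodes. The size, degrees and topology are unrestricted, so diffusion may be arbitrarily strong. Set $\eta=\varepsilon^2/s^4$. Implied constants are absolute.

A deterministic seed set can be deleted and replaced by the probabilities with which it directly activates the other nodes. This preserves their values $p_u^\infty$ and $\hat p_u^{(h)}$. Regime (S) then applies if those probabilities are at least $s$.

### 3.2 Feedback and Dependence Terms

Define

$$
J=\sum_{j\ge0}\big(\operatorname{diag}(q)B\big)^j,
\qquad
W(C)=\prod_{e\in C}p_e\prod_{v\in C}q_v.
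$$

The series converges in (W) for small $\varepsilon$. In (S), Equation (2) gives $q_u(1+(Bm)_u)\le x_u$, that is, $m\ge\pi+\operatorname{diag}(q)Bm$. Hence $J\pi\le m$, and the row sums of $J$ are at most $1/s$.

For $\ell\ge3$, let

$$
F_u(\ell)=\sum_bJ_{ub}\sum_{\substack{C\ni b\\|C|=\ell}}2W(C)\,m_b,
\qquad
D_u(\ell)=\sum_bJ_{ub}\sum_{\substack{C\ni b\\|C|=\ell}}W(C)\sum_{y\in C\setminus\{b\}}m_y.
$$

In the feedback term $F$, activation leaves $b$ and returns around $C$ in either direction. In the dependence term $D$, activation at $y$ reaches $b$ along both sides of $C$. The matrix $J$ carries the resulting error from $b$ to $u$.

**Theorem 1 (Error decomposition).** *In regimes (W) and (S), for every node $u$ and every $1\le h\le\infty$,*

$$
\hat p_u^{(h)}-p_u^\infty=\sum_{\ell\ge3}D_u(\ell)+\sum_{\ell>h+1}F_u(\ell)+O(\eta). \tag{3}
$$

The proof is in Appendix A. The first sum is the same at every order.

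### 3.3 The Share Removed by Retaining History

**Corollary 2.** *Let $1\le h\le\infty$.*

*(a) In (W), $\liminf\Delta_h/\Delta_1\ge1/2$. If $0<\pi_v<1$ for all $v$, the girth is $\ell_0$, and $h\ge\ell_0-1$, then*

$$
\frac{\Delta_h}{\Delta_1}\longrightarrow\frac{\ell_0-1}{\ell_0+1}.
$$

*(b) In (S), on a regular network with constant edge and seed probabilities, every node satisfies*

$$
\hat p_u^{(h)}-p_u^\infty\ge\tfrac12\big(\hat p_u^{(1)}-p_u^\infty\big)-O(\eta).
$$

*(c) In (S), on any network, $\Delta_h\ge\Delta_1/(1+\kappa)-O(|V|\eta)$, where $\kappa$ is the ratio of the largest to the smallest column sum of $J$.*

*Proof.* Let $\chi_b=\sum_uJ_{ub}$. After summation over $u$, a pair $(C,y)$ contributes

$$
2W(C)m_y\chi_y\ \text{ to feedback},\qquad
W(C)m_y\sum_{b\in C\setminus\{y\}}\chi_b\ \text{ to dependence}.
$$

The first is at most $\kappa$ times the second, which proves (c).

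In (W), $\chi_b=1+O(\varepsilon)$, so their ratio tends to $2:(|C|-1)$. Moreover, $W(C)m_y$ is of order $\varepsilon^k$ for dominant pairs and is $O(\eta)$ otherwise (Appendix A.2). When all $\pi_v\in(0,1)$, the dominant cycles are the shortest ones. This proves (a).

In (b), $m$ is constant, so $D_u(\ell)=\frac{\ell-1}{2}F_u(\ell)\ge F_u(\ell)$. ∎

The remainder in (b) is negligible on clustered networks of high degree. Take degree $r$, edge probability $\lambda/r$ and seed probability $s<1$, with $\lambda$ and $s$ fixed. If the clustering coefficient of $u$ is bounded below, then $D_u(3)=\Omega(1/r)$, whereas $\eta=O(1/r^2)$.

### 3.4 The Cost of Complete History

**Theorem 3 (Hardness of the limit).** *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $\hat p_u^{(\infty)}\le\delta$ from $\hat p_u^{(\infty)}\ge1-\delta$. This holds for undirected networks with one deterministic seed, edge probabilities in $\{1/2,1\}$, and $p_u^\infty\le\delta$.*

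The proof is in Appendix B.

## 4 A New Approximation Method

We now allow directed networks and assume $p_e<1$. Replacing edge probabilities equal to one by $1-\delta$ changes each exact marginal by at most $\delta|E|$.

### 4.1 Sibling Exclusion

Suppose the edges from $w$ and $w'$ into $v$ are both live. The branch through $w$ may then exclude $w'$, since activation of $w'$ already reaches $v$ directly. Averaging over all such exclusions would take exponential time. We avoid this by assigning a separate factor to each excluded node.

For each edge $(w,v)$ we store a lower bound $A_{wv}$ on the probability that $w$ is inactive when $v$ is deleted. We also store factors $\gamma_{wv}^c\ge1$, by which this bound improves when $c$ is deleted as well. A factor is stored only if $c\in N(w)\setminus\{v\}$ is adjacent to $v$. All other factors equal one.

Initially, $A_{wv}(0)=x_w$, $\gamma^c_{wv}(0)=1$ and $\tilde p_v(0)=\pi_v$. From the state at time $t$, compute

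$$
f_{wv}=1-p_{wv}+p_{wv}A_{wv},\qquad
f_{wv}^u=1-p_{wv}+p_{wv}A_{wv}\gamma_{wv}^u,
$$

$$
\rho_{wv}=\frac{p_{wv}A_{wv}}{f_{wv}},\qquad
g_v^{ww'}=1+\rho_{wv}\rho_{w'v}\big(\gamma_{wv}^{w'}\gamma_{w'v}^{w}-1\big).
$$

**Sibling-Exclusion DMP** (SE-DMP) then sets

$$
A_{vu}(t+1)=x_v\prod_{w\in N(v)\setminus\{u\}}f_{wv}^u\prod_{\{w,w'\}\subseteq N(v)\setminus\{u\}}g_v^{ww'}, \tag{4}
$$

$$
\gamma_{vu}^c(t+1)=\max\Big\{1,\ \Big(f_{cv}^u\prod_{w\in N(v)\setminus\{u,c\}}g_v^{cw}\Big)^{-1}\Big\}, \tag{5}
$$

$$
\tilde p_v(t+1)=1-x_v\prod_{w\in N(v)}f_{wv}\prod_{\{w,w'\}\subseteq N(v)}g_v^{ww'}. \tag{6}
$$

### 4.2 Guarantees and Complexity

**Theorem 4 (A dependence-corrected upper bound).**

*(a) On every network, for all $u$ and $t$,*

$$
p_u(t)\le\tilde p_u(t)\le\hat p_u^{(2)}(t).
$$

*(b) If there is no cycle of length at least four, then $\tilde p_u(t)=p_u(t)$.*

*(c) For an undirected network in (W), and all sufficiently large $t$,*

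$$
0\le\tilde p_u(t)-p_u^\infty\le\sum_{\ell\ge4}\big(D_u(\ell)+F_u(\ell)\big)+O(\eta).
$$

*The same holds in (S) if $\sum_wp_{wv}\le\Lambda$ for all $v$, with a constant depending on $s$ and $\Lambda$.*

The proof is in Appendix C.

For example, consider (W) on any network containing a triangle, with all $\pi_v\in(0,1)$. Every order $h\ge1$ of the hierarchy, including $h=\infty$, has influence error $\Theta(\varepsilon^3)$. The error of SE-DMP is $O(\varepsilon^4)$.

Let $\tau$ be the number of triangles. Each stored $\gamma$, each factor $g\ne1$, and each ratio $f^u_{wv}/f_{wv}\ne1$ belongs to a triangle. At each node $v$, we cache the two products in (6) and the products $\prod_wg_v^{cw}$. Equations (4) and (5) follow by dividing out omitted factors and inserting the nontrivial ratios. All divisors are positive.

Once the triangles are listed, $T$ iterations therefore cost

$$
O\big(T(|V|+|E|+\tau)\big)
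$$

arithmetic operations. On undirected networks this matches $\mathrm{DMP}_2$. On directed networks, SE-DMP also processes transitive triangles, which cause dependence but no feedback.

## 5 Results on a Small Network

Table 1 compares the methods on $K_4$, where every edge lies in two triangles. The exact marginal follows from the cluster-size distribution. By symmetry, each approximation reduces to a recursion in at most two scalars, so no simulation is involved.

**Table 1.** Error in the final marginal on $K_4$, with $\pi_v=0.1$ and edge probability $p$.

| $p$ | Exact marginal | DMP | $\mathrm{DMP}_2$ | Complete history | SE-DMP |
|---|---|---|---|---|---|
| 0.05 | 0.1146 | 0.000126 | 0.000064 | 0.000062 | 0.000006 |
| 0.20 | 0.1696 | 0.0115 | 0.0057 | 0.0050 | 0.0013 |
| 0.40 | 0.2507 | 0.143 | 0.057 | 0.044 | 0.019 |

At $p=0.05$, complete history leaves about 49% of the DMP error, close to the limit in Corollary 2. At larger $p$, outside the asymptotic regimes, it removes more. SE-DMP is more accurate than complete history in all three cases.

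## 6 Discussion

### 6.1 Sources of Approximation Error

In [1], second-order DMP reduces the median error by about 24.5% on Watts–Strogatz graphs and 9.5% on Holme–Kim graphs. Those experiments use calibrated horizons and do not test our theorems. The decomposition nevertheless suggests why the gains are moderate: $\mathrm{DMP}_2$ removes two of the four terms of each triangle and none of the terms of longer cycles.

The same ratio appears in known expansions on $\mathbb Z^d$ [13]. With $z=1/(2d)$, the tree threshold, the inverse connective constant and the bond percolation threshold all equal $z+z^2+cz^3+O(z^4)$, with $c=1$, $2$ and $7/2$, respectively. Self-avoidance thus closes $2/5$ of the gap, as our count suggests for girth four. This critical setting lies outside our hypotheses.

### 6.2 Limitations and Future Work

The bound of one half concerns leading terms and needs symmetry. On a directed cycle, for instance, all error is feedback. For irregular networks under strong diffusion, we obtain only the constant in Corollary 2(c).

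SE-DMP does not correct longer cycles, and we have not benchmarked it on large networks. Extending its guarantee to overlapping four-cycles at comparable cost is a natural next step.

## 7 Conclusion

Under the conditions of Corollary 2(a) and (b), dependence accounts for at least half of the leading error of DMP, and no amount of cavity history removes it. The part caused by triangles can be corrected at the asymptotic cost of second-order DMP, while keeping an upper bound on every network.

## Appendix A Proof of Theorem 1

### A.1 An Exact Identity

Fix $u$. Let $\mathcal T$ be the tree of sequences $(v_0,\ldots,v_j)$ with $v_0=u$ and $v_{i+1}\in N(v_i)$. We call such a sequence a *copy* with *label* $v_j$. For a copy $a$, the symbols $\pi_a,x_a,m_a,q_a$ refer to its label, and $p_a=p_{v_jv_{j-1}}$. For a set $K$ of copies, write $x(K)=\prod_{a\in K}x_a$.

Independently, each non-root copy is *open* with probability $p_a$, and each copy is *marked* with probability $\pi_a$. The *cluster* of $a$ consists of $a$ and the descendants reached from it through open copies.

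Let $\mathcal T_h$ consist of the copies with $v_i\ne v_{i'}$ whenever $0<|i-i'|\le h+1$. Let $M_h(a)$ be the probability that the cluster of $a$ contains a marked copy in $\mathcal T_h$. Unrolling (1) gives $M_h(\mathrm{root})=\hat p_u^{(h)}$ and $M_0(a)=m_a$.

Explore $\mathcal T$ in a fixed breadth-first order. The root is *retained*, and a copy is examined if its parent is retained. An open examined copy is *discarded* if an earlier retained copy has its label, and is retained otherwise. Denote the resulting sets by $\mathcal R$ and $\mathcal D$.

Each directed edge of $G$ is examined at most once. The labels of $\mathcal R$ therefore have the law of the set of nodes with a live path to $u$, and $1-p_u^\infty=\mathbb E[x(\mathcal R)]$. The subtrees below discarded copies are disjoint and unexamined. Since $\mathcal R\subseteq\mathcal T_h$, we obtain

$$
\hat p_u^{(h)}-p_u^\infty=\mathbb E\Big[x(\mathcal R)\Big(1-\prod_{a\in\mathcal D}(1-M_h(a))\Big)\Big]. \tag{7}
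$$

Now let $a\in\mathcal T_h$ have label $y$, and let $X$ be the set of labels, other than $y$, of its ancestors. Explore from $a$, also discarding open copies labeled in $X$. This reproduces the search in $G\setminus X$ and retains only copies in $\mathcal T_h$. Hence

$$
p_{y\to X}^\infty\le M_h(a)\le m_y. \tag{8}
$$

A *collision* is a pair $(a',a)$ of equally labeled copies, with $a'$ earlier, whose connecting tree path traces a cycle $C$. Its *base* is their last common ancestor. Given a base labeled $b$ and a cycle $C\ni b$, there are:

- two feedback collisions, in which $a'$ is the base;
- one dependence collision with each label $y\in C\setminus\{b\}$.

A collision is *admissible* unless it is a feedback collision with $|C|\le h+1$.

For a finite subtree $K$ containing the root, let $P(K)$ be the probability that the root cluster equals $K$. Let $\mathcal C(K)$ be the set of admissible collisions such that $K$ contains $a'$ and the parent of $a$, but not $a$. Those two members of $K$ determine the collision, so $|\mathcal C(K)|\le|K|^2$.

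Call $K$ *proper* if its labels are distinct. For proper $K$ and $h\ge1$, the outcomes $\mathcal R=K$, $\mathcal D=\{a\}$ with $a\in\mathcal T_h$ correspond bijectively to $\mathcal C(K)$. They satisfy

$$
\Pr(\mathcal R=K,\ \mathcal D=\{a\})=P(K)\frac{p_a}{1-p_a}. \tag{9}
$$

### A.2 Weak Diffusion

A union bound over walks, together with a single shortest path, gives $m_y=\Theta(\varepsilon^{d(y)})$, with $m_y=0$ if $d(y)=\infty$. Also, $q_v=x_v(1+O(\varepsilon))$ and $J=I+O(\varepsilon)$. Thus $W(C)m_y$ is of order $\varepsilon^k$ for dominant pairs and is $O(\eta)$ otherwise.

If $(C,y)$ is dominant, then $y$ minimizes $d$ on $C$. Every path of length $d(y)$ from a possible seed to $y$ therefore meets $C$ only at $y$. By inclusion–exclusion over these paths,

$$
p_{y\to C\setminus\{y\}}(t)=m_y-O(\varepsilon^{d(y)+1})\qquad(t\ge d(y)). \tag{10}
$$

The exploration has finitely many outcomes. Consider one with $x(\mathcal R)>0$. Each discarded copy $a\in\mathcal T_h$, with label $y$, closes a cycle $C$ having no node of seed probability one. At least $|C|$ examined copies are open, and $M_h(a)=O(\varepsilon^{d(y)})$.

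The outcome therefore contributes $O(\eta)$ to (7), unless some such pair $(C,y)$ is dominant and exactly $|C|$ examined copies are open. In that case, the outcome consists of one admissible collision based at the root. By (8)–(10), it contributes $W(C)m_y+O(\eta)$. Summing over these collisions gives (3).

### A.3 Small Edge Probabilities

Consider an exploration that also discards the labels in a fixed set $X$. Call an examined copy *risky* if it would be discarded when open. Riskiness is determined by earlier copies, and a risky copy is open with conditional probability at most $\varepsilon$. If $|\mathcal R|\le j$, there are at most $j(j+|X|)$ risky copies. A union bound gives

$$
\Pr(|\mathcal R|\le j,\ |\mathcal D|\ge r)\le\big(j(j+|X|)\varepsilon\big)^r.
$$

Since $(1-s)^n=\sum_{j\ge n}s(1-s)^j$,

$$
\mathbb E\big[(1-s)^{|\mathcal R|};\,|\mathcal D|\ge r\big]\le\sum_{j\ge1}s(1-s)^j\big(j(j+|X|)\varepsilon\big)^r. \tag{11}
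$$

For $X=\emptyset$ and $r\in\{1,2\}$, this is $O(\varepsilon^r/s^{2r})$. If nothing is discarded, then $\mathcal R$ is the entire root cluster. The case $r=1$ thus also gives

$$
m_y-p_{y\to X}^\infty=O\big(\varepsilon(s^{-2}+|X|s^{-1})\big). \tag{12}
$$

By (11), outcomes with two or more discarded copies contribute $O(\eta)$ to (7). Hence

$$
\hat p_u^{(h)}-p_u^\infty=\sum_{K\text{ proper}}P(K)x(K)\sum_{(a',a)\in\mathcal C(K)}\frac{p_a}{1-p_a}M_h(a)+O(\eta). \tag{13}
$$

We make three changes to this sum. In bounding them we use $p_a/(1-p_a)\le2\varepsilon$, $\sum_KP(K)\le1$, and $\sup_jj^r(1-s)^j=O(s^{-r})$.

1. Replace $M_h(a)$ by $m_a$. By (8) and (12), the difference is $O(\varepsilon(s^{-2}+|K|s^{-1}))$. The total change is $O(\eta)$.

2. Include improper $K$. An improper root cluster contains $\mathcal R$ and forces $\mathcal D\ne\emptyset$. Moreover, $j^2(1-s)^j=O(s^{-2})(1-s/2)^j$. By (11) with $s/2$ in place of $s$, the added terms total $O(\varepsilon s^{-2})\,O(\varepsilon s^{-2})=O(\eta)$.

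3. Let $U$ be the smallest rooted subtree containing $a'$ and the parent of $a$, and put $U^+=(U\cup\{a\})\setminus\{\mathrm{root}\}$. Multiply each term by $\theta=\prod_{z\in U^+}(1-p_zm_z)$. Since $1-\varepsilon|K|\le\theta\le1$, the change is $O(\varepsilon^2/s^3)$.

Now fix an admissible collision and sum over $K$. Infinite clusters contain a mark almost surely. The sum of $P(K)x(K)$ is therefore the probability that the root cluster contains $U$, omits $a$, and has no mark. By (2), this probability equals

$$
\frac{1-p_a}{\theta}\prod_{z\in U^+\setminus\{a\}}p_z\prod_{z\in U}q_z.
$$

The collision thus contributes exactly $m_a\prod_{z\in U^+}p_z\prod_{z\in U}q_z$ to the modified sum. The cycle supplies the factor $W(C)m_a$. The path from the root to the base, summed over all bases labeled $b$, supplies $J_{ub}$. The list of collisions in A.1 now gives (3). ∎

## Appendix B Proof of Theorem 3

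We use the path-amplification gadget of Jerrum, Valiant and Vazirani [12]. Take an instance of the Hamiltonian $u$–$v$ path problem on a connected undirected graph with $n\ge3$ nodes.

Replace each edge by a chain of $j=2n^2$ four-cycles joined at opposite corners, with all edge probabilities one. A simple $u$–$v$ path of length $i$ becomes $2^{ji}$ simple paths. Attach to $v$ a pendant path of $r=j(n-2)+n^2$ edges of probability $1/2$, ending in the only seed.

Then $p_u^\infty=2^{-r}$. Let $L$ be the number of simple $u$–$v$ paths in the new graph. In $\mathcal T_\infty$, each has its own independent copy of the pendant path, so

$$
\hat p_u^{(\infty)}=1-(1-2^{-r})^L.
$$

If a Hamiltonian path exists, then $L2^{-r}\ge2^{n^2}$, and the estimate is at least $1-2^{-n}$. Otherwise, $L\le n!\,2^{j(n-2)}$, and the estimate is at most $n!\,2^{-n^2}\le2^{-n}$. The construction has polynomial size, and $2^{-n}\le\delta$ for large $n$. ∎

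## Appendix C Proof of Theorem 4

We use Harris' inequality [11] in the following form. For nonnegative functions $\phi_i$ of finitely many independent binary variables, all increasing or all decreasing, $\mathbb E\prod_i\phi_i\ge\prod_i\mathbb E\phi_i$.

Write $Q_v(X,t)=1-p_{v\to X}(t)$. This quantity is nondecreasing in $X$.

### C.1 Comparison with the Exact Marginal

We prove by induction that, for every edge $(w,v)$ and every $Y\subseteq V\setminus\{w,v\}$,

$$
Q_w(Y\cup\{v\},t)\ge A_{wv}(t)\prod_{c\in Y}\gamma_{wv}^c(t). \tag{14}
$$

At $t=0$, both sides equal $x_w$.

Fix $X\not\ni v$ and $u\in X$, and put $Z=N(v)\setminus X$. Let $R\subseteq Z$ be the set of nodes whose edge into $v$ is live. On any nontrivial simple live path to $v$ in $G\setminus X$, the first node in $R$ is reached without using $v$ or the rest of $R$.

Thus $v$ is inactive at time $t+1$ if it is not a seed and each $w\in R$ is inactive at time $t$ with those other nodes deleted. Given $R$, these are decreasing events. Harris' inequality and (14) give

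$$
\begin{aligned}
Q_v(X,t+1)&\ge x_v\,\mathbb E\prod_{w\in R}Q_w\big((X\cup R\cup\{v\})\setminus\{w\},t\big)\\
&\ge x_v\,\mathbb E\Big[\prod_{w\in R}A_{wv}\gamma_{wv}^u\prod_{\{w,w'\}\subseteq R}\gamma_{wv}^{w'}\gamma_{w'v}^{w}\Big].
\end{aligned}
$$

Absorb the first product into the law of $R$. The normalizing constant is $\prod_{w\in Z}f^u_{wv}$. Under the new law, the nodes of $Z$ belong to $R$ independently, with probabilities $p_{wv}A_{wv}\gamma^u_{wv}/f^u_{wv}\ge\rho_{wv}$.

Since $\gamma\ge1$, each pair contributes an increasing function of $R$, whose expectation is at least $g_v^{ww'}$. A second application of Harris' inequality yields

$$
Q_v(X,t+1)\ge x_v\prod_{w\in Z}f_{wv}^u\prod_{\{w,w'\}\subseteq Z}g_v^{ww'}. \tag{15}
$$

For $X=\emptyset$, the same argument applies with $f$ in place of $f^u$. This gives $p_v(t+1)\le\tilde p_v(t+1)$.

It remains to prove (14) for an edge $(v,u)$ at time $t+1$. By monotonicity, we may remove from $Y$ every $c$ with $\gamma_{vu}^c(t+1)=1$. Apply (15) with $X=Y\cup\{u\}$. Its right side is $A_{vu}(t+1)$ divided by the factors $f_{cv}^u$ with $c\in Y$, and by the factors $g$ in (4) whose pairs meet $Y$.

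Multiplication by $\prod_{c\in Y}\gamma_{vu}^c(t+1)$ divides by the same factors, except that pairs inside $Y$ occur twice. Since $g\ge1$, this can only lower the result. The induction is complete.

### C.2 Comparison with Second-Order DMP

Let $\hat Q_{v\to H}=1-\hat p^{(2)}_{v\to H}$. The histories arising at $v$ in (1) are empty, $(u)$ for an edge $v\to u$, or $(c,u)$ for a simple path $v\to u\to c$. Define $\tilde Q_{v\to H}$ in these cases as $1-\tilde p_v$, $A_{vu}$ and $A_{vu}\gamma_{vu}^c$, respectively. Equations (4)–(6) imply

$$
\tilde Q_{v\to H}(t+1)\ge x_v\prod_{w\in N(v)\setminus H}\Big[1-p_{wv}+p_{wv}\tilde Q_{w\to[H,v]_2}(t)\Big]\prod_{\{w,w'\}\subseteq N(v)\setminus H}g_v^{ww'}. \tag{16}
$$

Without the factors $g\ge1$, the right side is the recursion for $\hat Q$. Induction gives $\tilde Q\ge\hat Q$, which completes part (a).

### C.3 Exactness

Suppose there is no cycle of length at least four. Each component of $G\setminus\{v\}$ then contains at most two nodes adjacent to $v$. If it contains two, they are adjacent, and their edge is the only path between them in that component.

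We prove by induction that $A_{wv}=Q_w(\{v\},t)$, and that $A_{wv}\gamma_{wv}^c=Q_w(\{v,c\},t)$ whenever $c$ completes a triangle with $w$ and $v$. Both identities hold at $t=0$.

The probability $Q_v(X,t+1)$ is $x_v$ times one independent factor per component. A component disjoint from $X$ with a single in-neighbor $w$ of $v$ contributes $f_{wv}$.

Suppose such a component has two in-neighbors $w,w'$. Both are inactive exactly when each is inactive with the other deleted, and these two events are independent. Summing over the states of their edges into $v$ gives

$$
f_{wv}f_{w'v}+p_{wv}p_{w'v}A_{wv}A_{w'v}\big(\gamma_{wv}^{w'}\gamma_{w'v}^w-1\big)=f_{wv}f_{w'v}\,g_v^{ww'}.
$$

Pairs in different components have $g=1$, so (6) is exact.

For $X=\{u\}$, we have $f^u=f$ outside the component of $u$. That component contributes $f_{cv}^u$ if it contains an in-neighbor $c\ne u$ of $v$, and contributes one otherwise. Thus (4) is exact. Deleting $c$ removes the factor $f_{cv}^u\le1$, as (5) prescribes. This proves part (b).

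### C.4 Removal of the Triangle Terms

The lower bound in (c) follows from (a) once $t\ge|V|$. By Theorem 1, the upper bound follows if we show

$$
\hat p_u^{(2)}(t)-\tilde p_u(t)\ge D_u(3)-O(\eta). \tag{17}
$$

By (14), C.2 and comparison with NM, we have $q_w\le A_{wv}\le A_{wv}\gamma^c_{wv}\le1$. Consequently,

$$
p_{wv}q_w\le\rho_{wv}\le p_{wv},\qquad \gamma_{wv}^c\le(1-p_{cw}m_c)^{-1}.
$$

As all edge probabilities are at most $1/2$, it follows that $g_w^{yz}-1\le4p_{yw}p_{zw}p_{zy}(m_y+m_z)$.

For a triangle $\{v,w,y\}$, put $\Gamma_{wv}^y=(\gamma_{wv}^y-1)/p_{yw}\ge0$. Apply the inequalities $1/a\ge1-\log a$ and $\log a\le a-1$ to (5), and bound $f_{yw}^v$ using (14). This gives

$$
\Gamma_{wv}^y(t+1)\ge p_{y\to\{v,w\}}(t)-4\sum_zp_{zw}p_{zy}(m_y+m_z). \tag{18}
$$

Let $\delta_v(t)=\min_H(\tilde Q_{v\to H}-\hat Q_{v\to H})(t)\ge0$. Factor $\hat Q_{v\to H}(t+1)\ge q_v$ out of (16), and use $\prod_i(1+a_i)\ge1+\sum_ia_i$ for $a_i\ge0$. We obtain

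$$
(\tilde Q_{v\to H}-\hat Q_{v\to H})(t+1)\ge q_v\sum_{w\notin H}p_{wv}\delta_w(t)+\sum_{\substack{C=\{v,w,y\}\\w,y\notin H}}W(C)\big(\Gamma_{wv}^y+\Gamma_{yv}^w\big)(t). \tag{19}
$$

**Regime (W).** Let $(C,y)$ be dominant, with $C=\{v,w,y\}$. Every neighbor $z$ of $y$ has $d(z)\ge d(y)-1$. By (10) and (18), $\Gamma_{wv}^y\ge m_y-O(\varepsilon^{d(y)+1})$ for large $t$. Take $v=u$ and the empty history in (19), and keep only the dominant terms. This gives (17).

**Regime (S).** Constants may now depend on $s$ and $\Lambda$. For $t>|V|$, Equations (12) and (18) give $\Gamma_{wv}^y\ge m_y-O(\varepsilon)$. Part (a) and (12) give $\delta_w\le m_w-p_w^\infty=O(\varepsilon)$.

The triangles through $v$ have total weight at most $\Lambda^2\varepsilon$. Those meeting $H$ have total weight at most $2\Lambda\varepsilon^2$. Put

$$
\beta_v=\sum_{C=\{v,w,y\}}W(C)(m_w+m_y).
$$

Restoring the terms omitted from (19) costs $O(\varepsilon^2)$. Hence, componentwise,

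$$
\delta(t+1)\ge\operatorname{diag}(q)B\,\delta(t)+\beta-O(\varepsilon^2)\mathbf 1.
$$

Iterating and using $J\mathbf 1\le\mathbf 1/s$, we find $\delta_u(t)\ge(J\beta)_u-O(\varepsilon^2)$ for all large $t$. Since $(J\beta)_u=D_u(3)$, this proves (17). ∎

## Appendix D Relation to Earlier Work

**History-based bounds.** The hierarchy (1) and its monotonicity are due to Požar and Krész [1]. Abbe et al. [6] earlier used retained paths to bound influence. Deriving message-passing bounds from positive association goes back to [4–6]. Our additional steps are the product bound (14) over all exclusion sets and the second use of Harris' inequality under a reweighted law.

**Triangle corrections.** The idea of discounting a two-edge route when the direct edge is live is due to Radicchi and Castellano [7]. They note that their bond-percolation equations do not fully account for triangles. Zhang [8] obtains a one-sided percolation estimate that is exact when there are no longer cycles, by choosing an edge-disjoint family of triangles. In $K_n$, such a family contains at most a fraction $1/(n-2)$ of the triangles. SE-DMP treats all of them, and also covers directed networks and finite horizons.

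**Neighborhood methods.** Cantwell and Newman [9] treat overlapping loops by summing over neighborhood configurations, and Weis et al. [10] extend this to IC dynamics. These methods can capture longer cycles. Their sums are generally exponential and are sampled in practice. We know of no one-sided guarantee for them.

**Loop expansions.** Interpreting message passing as percolation on a tree of copies is standard [14], as is counting collisions in random-graph explorations [17]. Formal loop expansions around the Bethe approximation appear in [15, 16]. Theorem 1 gives a rigorous remainder, uniform over networks in regime (S), and identifies which terms each cavity order removes.
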